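# Approximating Delay-Bounded Single-Sink Flows in Wireless Sensor Networks via Timetables with Few Departures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Delay-Bounded Flow with Energy Constraints problem: in a directed graph on $n$ nodes, $k$ indivisible packets must travel from their origins to a common sink, each on a path of delay at most $L$, subject to edge capacities and node batteries. Randomized rounding overloads edges and batteries by a factor $O(\log n/\log\log n)$. For any fixed $\varepsilon>0$, we give a deterministic polynomial time algorithm that, on a feasible instance, delivers every packet with delay at most $(1+\varepsilon)L$ and has overload $O((\log\log k)^2)$.

The algorithm comes from a structural theorem. Any fractional single-sink routing with delay $L$ can be replaced by one with delay $(1+\varepsilon)L$ and at most $O(1/\varepsilon)$ times the load, in which every node transmits at only $O(\varepsilon^{-1}\log\log k)$ distinct moments. We show that this number of moments is optimal up to a constant factor as $k\to\infty$. The proof of the optimal bound is nonconstructive. In polynomial time we obtain $O(\varepsilon^{-1}(\log\log k)^2)$ moments and $O(\varepsilon^{-4})$ times the load.

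**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory, Network problems

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

### 1.1 Problem definition and motivation

A sensor network has to bring its measurements to a base station before its batteries run out. Bodlaender, Tan, van Dijk and van Leeuwen [4] studied this task for packets that cannot be split. Nutov [15] approached it through minimum cost flows with weighted degree constraints, rounding a fractional flow with no increase in cost and a constant factor increase in the energy used by each node.

A measurement must also arrive in time. If we take the cost of an edge to be its delay, such a rounding controls the *average* delay of the packets, but an individual sensor may receive a very long route. Flow rounding is free to exchange the continuations of two packets wherever they meet, and these exchanges destroy the bounds on individual paths. We ask how much of the integrality of single-sink flows survives when *every* packet must meet the deadline.

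Let $\delta(X)$ denote the set of edges leaving a node or a node set $X$, and let $n=|V|$. All data are nonnegative, and parallel edges are allowed. Logarithms are binary, and $\log\log k$ is read as $1$ for $k<4$.

**Delay-Bounded Flow with Energy Constraints**

*Instance:* A directed graph $G=(V,E)$ with edge costs $c(e)$, weights $w(e)$, delays $\ell(e)$ and capacities $\kappa(e)\in\{1,2,\dots,\infty\}$, batteries $b(v)$, a sink $s$, origins $r_1,\dots,r_k\ne s$ (not necessarily distinct), and a bound $L>0$.

*Objective:* Find $r_is$-paths $P_i$ with $\ell(P_i)\le L$ and minimum total cost, so that the number $f(e)$ of paths using $e$ satisfies
$$f(e)\le\kappa(e)\quad(e\in E),\qquad\sum_{e\in\delta(v)}f(e)w(e)\le b(v)\quad(v\in V).\tag{1}$$

Let $w_{\max}(v)$ be the largest weight in $\delta(v)$. We delete unusable edges, so that $w_{\max}(v)\le b(v)$.

A *fractional routing* assigns to each packet $i$ a probability distribution on $r_is$-paths. Its *load* $x(e)$ is the expected number of packets using $e$. It is *$L$-bounded* if all paths in its support have delay at most $L$. The natural LP-relaxation minimizes $c\cdot x$ over the $L$-bounded fractional routings whose load satisfies (1). Let $\tau^*$ be its value, with $\tau^*=\infty$ if it is infeasible.

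Feasibility is NP-hard already for one origin and no batteries [11], so we allow the constraints to be violated. Two methods are available.

- Randomized rounding [16] keeps the delay bound and violates (1) by a factor $O(\log n/\log\log n)$. For paths with at most $h$ edges, the Local Lemma gives edge congestion $O(\log h/\log\log h)$ [13].
- Rounding with delays as costs serves an $\varepsilon/(1+\varepsilon)$ fraction of the packets with delay $(1+\varepsilon)L$. Repeating this violates (1) by a factor $O(\varepsilon^{-1}\log k)$.

We know of no better published bounds for delivering all the packets. With many sinks, randomized rounding is essentially optimal even without delays, under a standard complexity assumption [5]. With one sink and no delays, constant congestion is possible even for packets of different sizes, if no packet exceeds any capacity [6]. See [1, 10] for maximizing length-bounded flows, and [9] for confluent flows with polylogarithmic loss in both length and congestion.

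### 1.2 Our results

Throughout, $0<\varepsilon\le1$. "Polynomial" means deterministic and polynomial in the input size and $1/\varepsilon$.

**THEOREM 1.1.** *There is a polynomial time algorithm for Delay-Bounded Flow with Energy Constraints that either correctly reports that the LP-relaxation is infeasible, or finds paths $P_1,\dots,P_k$ of delay at most $(1+\varepsilon)L$ each and total cost at most $\beta\tau^*$, such that for all $e$ and $v$*
$$f(e)\le\beta\kappa(e)+m,\qquad\sum_{e\in\delta(v)}f(e)w(e)\le\beta b(v)+m\,w_{\max}(v).$$
*Here $\beta=O(\varepsilon^{-4})$ and $m=O(\varepsilon^{-1}(\log\log k)^2)$. If the relaxation is feasible, then such paths exist with $\beta=O(1/\varepsilon)$ and $m=O(\varepsilon^{-1}\log\log k)$.*

We obtain Theorem 1.1 by restricting the moments at which nodes may transmit. We count time backwards, as the time left until the deadline. A *timetable* with *horizon* $D$ assigns a finite set $T(v)\subseteq[0,D]$ to every node, with $T(s)=\{0\}$. Its *width* is $\max_v|T(v)|$. A walk $v_0,\dots,v_h=s$ is *timely* if there are $a_i\in T(v_i)$ with
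$$a_i\ge a_{i+1}+\ell(v_iv_{i+1})\qquad\text{for all }0\le i<h.$$
A timely walk has delay at most $D$. Removing its cycles leaves a timely path, since a packet can wait instead of going around a cycle.

Packets that leave a node at the same moment can safely exchange their continuations. Hence a timetable of width $m$ turns our problem into an ordinary flow problem with at most $m$ copies of each node. The usual discretizations of time, such as the condensed time-expanded networks of Fleischer and Skutella [7], use a number of copies that grows linearly with $n$. Far fewer suffice if the load may grow by a constant factor.

**THEOREM 1.2.** *Let $x$ be the load of an $L$-bounded fractional routing of $k$ packets to one sink.*

*(i) There are a timetable with horizon $(1+\varepsilon)L$ and width $m=O(\varepsilon^{-1}\log\log k)$, and a fractional routing on timely paths with load at most $\beta x$, where $\beta=O(1/\varepsilon)$.*

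*(ii) Given the routing as a list of paths, such a timetable and routing with $m=O(\varepsilon^{-1}(\log\log k)^2)$ and $\beta=O(\varepsilon^{-4})$ can be computed in polynomial time.*

Taking $\alpha=1+\varepsilon$ in the next theorem shows that the width in (i) has the right dependence on both $k$ and $\varepsilon$.

**THEOREM 1.3.** *Fix $\alpha>1$ and $\beta\ge1$. For infinitely many $k$ there is an $L$-bounded routing of $k$ packets, with load $x$, that has the following property. Any timetable with horizon $\alpha L$ that admits a fractional routing on timely paths with load at most $\beta x$ has width at least*
$$(1-o(1))\frac{\ln\ln k}{2\ln\alpha}.$$

We give two further consequences, with $\beta$ and $m$ as in Theorem 1.2(ii). The first concerns network lifetime.

**COROLLARY 1.4.** *Suppose that there are no edge capacities, that $b(v)\ge2m\,w_{\max}(v)$ for all $v$, and that each of $k$ sensors sends one packet per round. Let $q^*<\infty$ be the largest number of rounds that the batteries support with delay at most $L$. In polynomial time one can route at least $\lfloor q^*/(2\beta)\rfloor$ rounds with delay at most $(1+\varepsilon)L$, violating no battery.*

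**COROLLARY 1.5.** *Let the packets have sizes in $(0,1]$, and weight all loads by size. An $L$-bounded fractional routing with load $x$ can be rounded in polynomial time to one path per packet, with delay at most $(1+\varepsilon)L$ and load $O(\beta x(e)+m)$ on every edge $e$.*

Theorem 1.3 concerns timetables and is not a hardness result for routing. We leave open whether constant overload is possible in Theorem 1.1, and whether the width in Theorem 1.2(i) can be achieved in polynomial time.

Our proofs use no result of [15]. In particular, the scaling step there (Lemma 2.3 and Corollary 2.4) cannot remove the battery assumption from Corollary 1.4, because that step itself needs light edges. For example, in a union of internally disjoint paths with unit weights, a subgraph containing one of the paths keeps the whole weighted degree of that path's inner nodes.

## 2. PROOF OF THEOREM 1.1

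In this section we derive Theorem 1.1 and the corollaries from Theorem 1.2.

Given a timetable $T$, define a network $G_T$ on the nodes $(v,a)$ with $a\in T(v)$. It has two kinds of arcs.

- A *waiting arc*, of zero cost and weight, leads from $(v,a)$ to the copy of $v$ with the next smaller time.
- For each edge $uv$ and each $a\in T(u)$, a copy of $uv$ leads from $(u,a)$ to $(v,a')$, where $a'$ is the largest element of $T(v)$ with $a'\le a-\ell(uv)$, if one exists.

A packet starts at the copy of its origin with the largest time. Every timely path lifts to $G_T$, and every path to $(s,0)$ in $G_T$ projects to a timely walk.

The next lemma uses the sorting idea of Shmoys and Tardos [17].

**LEMMA 2.1.** *Let $T$ have width $m$, let $x$ be the load of a fractional routing on timely paths, and let $q$ be a positive integer. In polynomial time one can find $q$ timely paths per packet, listed with multiplicities, whose total flow $f$ satisfies $c\cdot f\le q\,c\cdot x$, $\ f(e)\le qx(e)+m$, and*
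$$\sum_{e\in\delta(v)}f(e)w(e)\le q\sum_{e\in\delta(v)}x(e)w(e)+m\,w_{\max}(v).$$

PROOF. Lift the routing to $G_T$ and multiply it by $q$. This gives a flow $g$ with integral supplies.

At a node $(v,a)$, let $e_1,\dots,e_h$ be the outgoing non-waiting arcs, with weights $w_1\ge\dots\ge w_h$, and put $w_{h+1}=0$. Insert a zero-cost path $(v,a),z_h,z_{h-1},\dots,z_1$, and move the tail of $e_i$ to $z_i$. The arc entering $z_i$ carries $g_i=g(e_1)+\dots+g(e_i)$. The energy spent at $(v,a)$ equals $\sum_i(w_i-w_{i+1})g_i$.

Give every arc a capacity equal to its flow rounded up, and compute an integral minimum cost flow. The cost does not increase, and the flow on each arc increases by less than $1$. So the energy at $(v,a)$ increases by at most $\sum_i(w_i-w_{i+1})=w_1$. Each node and each edge of $G$ has at most $m$ copies, which gives the stated bounds. Finally, decompose the flow into paths, project them to $G$, and remove cycles. ∎

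To prove Theorem 1.1, put $\eta=\varepsilon L/n$ and $\hat\ell(e)=\lfloor\ell(e)/\eta\rfloor+1$. A path of delay at most $L$ has $\hat\ell$-length at most $n/\varepsilon+n$. A walk within this $\hat\ell$-length has delay at most $(1+\varepsilon)L$. The relaxation over all such walks is an LP of polynomial size, with one copy of each node for each value of the remaining $\hat\ell$-length.

If this LP is infeasible, so is the original relaxation. Otherwise it yields a $(1+\varepsilon)L$-bounded fractional routing of cost at most $\tau^*$ that satisfies (1). Apply Theorem 1.2(ii), then Lemma 2.1 with $q=1$, and rescale $\varepsilon$. For the existence statement use Theorem 1.2(i) instead. ∎

PROOF OF COROLLARY 1.4. Use the same LP to minimize $\gamma$ such that one round consumes at most $\gamma b(v)$ at every node $v$. Then $\gamma q^*\le1$. Apply Theorem 1.2(ii), and Lemma 2.1 with $q=\lfloor1/(2\beta\gamma)\rfloor$. Node $v$ spends at most $b(v)/2+m\,w_{\max}(v)\le b(v)$. If $\gamma=0$, the paths of the LP solution can be used for any number of rounds. ∎

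PROOF OF COROLLARY 1.5. Send each packet of size at most $1/k$ along any path of its distribution. This adds at most $1$ to each load.

Replace each other packet, of size $d_i$, by $\lceil kd_i\rceil\le2kd_i$ unit packets with the same distribution. Apply Theorem 1.2(ii) to these at most $k^2$ packets. Scaling back gives a flow in $G_T$ that sends $d_i$ from $r_i$ and projects to a load of at most $2\beta x$.

By the theorem of Dinitz, Garg and Goemans [6], a single-sink flow can be converted in polynomial time to one path per demand, increasing the flow on each arc by at most the largest demand. Apply it in $G_T$, where each edge has $O(m)$ copies. ∎

## 3. PROOF OF THEOREM 1.2

It suffices to obtain horizon $(1+O(\varepsilon))L$. We delete all nodes and edges that the given routing does not use.

### 3.1 Timetables from prices

Here we prove part (i). To every vector of edge prices we associate a narrow timetable that contains cheap paths. A fixed point argument then selects the prices. Combining two criteria into one length is a standard device (see [14]), and the offsets below follow the binary counter pattern used by Bentley and Saxe [2].

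Let
$$t=\lceil\log k\rceil,\qquad R=\lceil\log(t+2)\rceil,\qquad\Delta=\varepsilon L/R,\qquad D=(1+2\varepsilon)L.$$
For $1\le j\le t$, let $g(j)$ be the exponent of the largest power of $2$ dividing $j$, and put $g(0)=R$. On every interval of $\{0,\dots,t\}$, the function $g$ has a unique maximizer.

The prices range over the simplex $Y=\{y\in\mathbb R^E_{\ge0}:y\cdot x=\varepsilon Lk\}$. For $y\in Y$ and $0\le j\le t$, let $\pi_j(v)$ be the distance from $v$ to $s$ under the lengths $\ell+2^{-j}y$, and let
$$\lambda_j(v)=\pi_j(v)+(R-g(j))\Delta.$$
Note that $\pi_0\ge\pi_1\ge\dots\ge\pi_t\ge0$. Call $j$ *active* at $v$ if $\lambda_j(v)\le\lambda_h(v)$ for all $h\le j$. For $v\ne s$ define
$$T_y(v)=\{\lambda_j(v):\ j\text{ is active at }v\text{ and }\lambda_j(v)\le D\}.$$

**LEMMA 3.1.** *The width of $T_y$ is at most $2D/\Delta+1\le7R/\varepsilon$.*

PROOF. Fix $v$ and omit it from the notation. Let $j<j'$ both be active. Then $\pi_{j'}\le\pi_j$ and $\lambda_{j'}\le\lambda_j$. Let $h$ maximize $g$ on $[j,j']$.

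If $h=j$, then $g(j')<g(j)$, and $\lambda_{j'}\le\lambda_j$ gives $\pi_{j'}\le\pi_j-\Delta$.

If $h>j$, then $g(h)>g(j)$ and $\pi_h\le\pi_j$. As $j'$ is active, $\lambda_{j'}\le\lambda_h\le\lambda_j-\Delta$.

In both cases $\pi_{j'}+\lambda_{j'}\le\pi_j+\lambda_j-\Delta$. For the indices that contribute to $T_y(v)$, these sums lie in $[0,2D]$. ∎

**LEMMA 3.2.** *For every $y\in Y$ there are $r_is$-paths $P_i$, timely for $T_y$, with $\sum_iy(P_i)\le3kD$.*

PROOF. Let $p_i$ be the expected price of the path of packet $i$ in the given routing, so that $\sum_ip_i=\varepsilon Lk$. Let $j_i\ge0$ be the smallest integer with $2^{-j_i}p_i\le\varepsilon L$. Then $j_i\le t$ and $2^{j_i}\le1+2p_i/(\varepsilon L)$, so $\sum_i2^{j_i}\le3k$. Some path of packet $i$ has price at most $p_i$. Hence $\pi_{j_i}(r_i)\le(1+\varepsilon)L$ and $\lambda_{j_i}(r_i)\le D$.

For each $j$ fix a shortest path tree towards $s$ under $\ell+2^{-j}y$. Packet $i$ starts with index $j_i$. At a node $v\ne s$, with current index $j$, it switches to an index $h\le j$ that minimizes $\lambda_h(v)$. This index is active at $v$. The packet then takes the edge $vu$ of tree $h$, for which
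$$\lambda_h(v)-\lambda_h(u)=\ell(vu)+2^{-h}y(vu)\ge\ell(vu)+2^{-j_i}y(vu).$$

The index never increases, so the packet reaches $s$. Its current $\lambda$-value starts at no more than $D$, does not increase at a switch, and stays nonnegative. Thus the walk is timely and has price at most $2^{j_i}D$. Remove its cycles and sum over $i$. ∎

We use Kakutani's theorem [12]: a map with a closed graph that assigns to each point of a nonempty compact convex set in $\mathbb R^N$ a nonempty convex subset of that set has a point that belongs to its own image.

Let $Z$ be the polytope of all fractional routings, and let $f_z$ be the load of $z\in Z$. Define:

- $Z(y)$, the set of $z\in Z$ that are supported on paths timely for $T_y$ and satisfy $y\cdot f_z\le3kD$;
- $Y(z)$, the set of maximizers of $y\cdot f_z$ over $Y$.

Both sets are convex. The second is clearly nonempty, and the first is nonempty by Lemma 3.2.

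The map $z\mapsto Y(z)$ has a closed graph by continuity. For a fixed path $P$, consider the set of $y$ for which $P$ is timely. It is a finite union, over the choices of an index at each node of $P$, of sets defined by non-strict inequalities between continuous functions of $y$. So it is closed. A path in the support of a limit of routings lies in the support of all but finitely many of them. Hence $y\mapsto Z(y)$ has a closed graph too.

Applying Kakutani's theorem to $(y,z)\mapsto Y(z)\times Z(y)$, we get $y\in Y(z)$ and $z\in Z(y)$. For every edge $e$, comparing $y$ with the vertex of $Y$ supported on $e$ gives
$$\frac{\varepsilon Lk}{x(e)}f_z(e)\le y\cdot f_z\le3kD.$$
Thus $f_z\le(9/\varepsilon)x$. Together with Lemma 3.1, this proves part (i).

### 3.2 The algorithm

We turn to part (ii); the notation of Section 3.1 is no longer in force. The algorithm runs in $O(\log\log k)$ phases. Each phase moves the undelivered flow to places where it is sparser relative to the given routing, and roughly squares its density.

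Assume that $1/\varepsilon$ is a power of $2$. Put $R=\lceil\log\log(4k)\rceil$ and $K=R/\varepsilon$. We prepare the instance in three steps.

**Integral delays.** With $\eta=\varepsilon L/(nK)$, replace $\ell(e)$ by $\lfloor\ell(e)/\eta\rfloor+1$, and replace $L$ by $nK(1/\varepsilon+2)$. Now the delays are positive integers, $L$ is polynomially bounded, and $\Delta=L/K$ is an integer. Every path $P$ of the routing satisfies $\ell(P)+|P|\le L$, where $|P|$ is its number of edges. Multiplying a timetable by $\eta$ converts it back to the original delays, and $\eta$ times the new $L$ is $1+2\varepsilon$ times the old one.

**Equal probabilities.** Let $M$ be four times the largest support size of a packet. Replace a path of probability $z$ by $\lfloor Mz\rfloor$ copies. We get a multiset $\mathcal P$ of $N\le kM$ paths. Each packet owns at least $3M/4$ of them, and each edge $e$ lies on at most $Mx(e)$ of them.

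**Coarse times.** For $v\in P\in\mathcal P$, let $\tau_P(v)$ be the sum of $\ell(e)+1$ over the edges of $P$ after $v$. Replace this occurrence of $v$ by the node $(v,\lceil\tau_P(v)/\Delta\rceil)$. The resulting paths, still denoted $\mathcal P$, form a graph $H$ with sink $s=(s,0)$ and at most $K$ copies of every other node of $G$. Edges of $H$ keep their delays. Let $\mu(e)\ge1$ be the number of paths through an edge $e$ of $H$, and put $\varphi(v,a)=a\Delta\le L$. Along each path $P\in\mathcal P$ the function $\varphi$ is nonincreasing, and every node $u$ of $P$ satisfies
$$\tau_P(u)\le\varphi(u)<\tau_P(u)+\Delta.\tag{2}$$

A *supply* $d$ places an integral number $d(v)$ of units at each node $v\ne s$ of $H$, and $|d|$ is the total number of units. The supply is *$p$-sparse* if $d(X)\le p\,\mu(\delta(X))$ for every node set $X$ with $s\notin X$. In this case $|d|\le pN$.

One phase is described by the following lemma, which is proved in Section 3.3.

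**LEMMA 3.3.** *Let $d$ be a $p$-sparse supply, let $0<\theta\le L$, and let $\sigma$ be a positive integer. Suppose that $\rho=8(L/\theta)^2p/\sigma\le1/4$, and that $p'=32\sigma\rho^2$ is a positive integer. In time polynomial in the size of $H$ and in $L,N,\sigma$, one can move every unit along a path of $H$, possibly with no edges, and attach a time to each node of that path, so that:*

*(a) Along each edge of a path, the time decreases by at least the delay. If the path goes from $u$ to $v$, its first time is less than $\varphi(u)+\Delta+2\theta$ and its last time is at least $\varphi(v)$.*

*(b) The paths leaving a node do so at no more than two distinct times, and each edge $e$ lies on at most $2\sigma\mu(e)$ paths.*

*(c) The units that do not end at $s$ form a $p'$-sparse supply.*

Let $U=2^{5R+2^R}$. This number is polynomial in $k$ and is at least $8k$. For $0\le h\le R$ put
$$\theta_h=2^{-h}\varepsilon L,\qquad\sigma_h=2^{17-h}\varepsilon^{-4}U,\qquad p_h=2^{1-5h-2^h}U.$$
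All $\sigma_h$ and $p_h$ are polynomially bounded integers. The algorithm is as follows.

1. Place $U$ units at the first node of every path of $\mathcal P$. They belong to the packet that owns the path.
2. For $h=0,\dots,R-1$, move the units that are not yet at $s$ by Lemma 3.3, with parameters $p_h,\theta_h,\sigma_h$.
3. For each packet, take the uniform distribution on the walks of its units that reached $s$. Project the walks to $G$ and remove cycles.

**The phases are well defined.** The initial supply is $p_0$-sparse, since $p_0=U$ and every path starting in a set $X\not\ni s$ leaves $X$. In phase $h$ we have $\rho=2^{-13-2h-2^h}\varepsilon^2\le1/4$ and $32\sigma_h\rho^2=p_{h+1}$. So the lemma applies in every phase.

**Load.** At the end, at most $p_RN=2N\le MU/4$ units are undelivered. Each packet therefore has at least $MU/2$ delivered units. By (b), the load of an edge $e$ of $G$ is at most
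$$\frac{2\sum_h\sigma_h\cdot Mx(e)}{MU/2}\le2^{20}\varepsilon^{-4}x(e).$$

**Timetable.** Add the offset $o_h=\sum_{i=h+1}^{R-1}(\Delta+2\theta_i)$ to all times of phase $h$. Let $T(v)$ consist of the resulting times at which units leave copies of $v$. By (b), the width is at most $2RK=2R^2/\varepsilon$.

By (a), a unit that ends phase $h$ at a node $u$ has time at least $\varphi(u)+o_h$. It begins the next phase with time less than
$$\varphi(u)+\Delta+2\theta_{h+1}+o_{h+1}=\varphi(u)+o_h.$$
Hence the walks of the delivered units are timely. All times are nonnegative and at most $L+R\Delta+2\sum_h\theta_h\le(1+5\varepsilon)L$. This proves part (ii), given Lemma 3.3.

### 3.3 Proof of Lemma 3.3

We may assume $|d|\ge1$. We run several coupled copies of a push-relabel procedure with edge lengths, in the style of [8] (see also [3]). We call the copies *levels*. A unit that would be late at one level is copied to the next. Higher levels carry geometrically less flow, so lower levels can afford to stay out of the regions that they use.

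**State.** The levels are $j=0,\dots,J$, where $J=\lceil\log|d|\rceil+2$. Level $j$ has an integral edge flow $0\le f_j\le\sigma\mu$, initially zero, and an integral potential $\pi_j$, initially $\varphi$. It also has *tokens* located at nodes, and each token is *loose* or *parked*. Initially there are $d(v)$ loose tokens of level $0$ at each $v$, and no others.

Call a set of tokens *independent* if each node set $X\not\ni s$ contains at most $p'\mu(\delta(X))$ of them. Equivalently, the tokens can be routed to $s$ within the capacities $p'\mu$, ignoring delays. This defines a matroid (a gammoid), in which independence is tested by a maximum flow computation. The set of all parked tokens will always be independent.

Let $X_j$ be the set of nodes at which a new token would be spanned by the parked tokens of levels at least $j$. Thus $X_j$ is the union of the sets $X\not\ni s$ that contain exactly $p'\mu(\delta(X))$ such tokens. By submodularity of the cut function, the union has this property too:
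$$X_j\text{ contains exactly }p'\mu(\delta(X_j))\text{ parked tokens of levels at least }j.\tag{3}$$
We have $X_0\supseteq X_1\supseteq\cdots$ and $s\notin X_0$. Put $X_j=\emptyset$ for $j>J$, and let
$$W_j=\{v:\pi_j(v)\ge\varphi(v)+\Delta+2\theta\}.$$

**Rules.** While a loose token exists, choose one, say of level $j$ at node $v$, and apply the first applicable rule.

1. *Park.* If $v\notin X_j$, park the token. If the parked tokens now contain a circuit, which is then unique, make a token of lowest level in the circuit loose.
2. *Discard.* If $\pi_j(v)=4L$, delete the token.
3. *Push.* If an edge $vu$ has $f_j(vu)<\sigma\mu(vu)$ and $\pi_j(v)>\pi_j(u)+\ell(vu)$, move the token to $u$ and increase $f_j(vu)$ by $1$.
4. *Return.* If an edge $uv$ has $f_j(uv)>0$ and $\pi_j(u)=\pi_j(v)+\ell(uv)$, move the token to $u$ and decrease $f_j(uv)$ by $1$.
5. *Raise.* Increase $\pi_j(v)$ by $1$.

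When no token is loose, apply one of the following rules and continue. Stop if neither applies.

6. *Copy.* If $j<J$, $v\in W_j$, and this rule has not yet been applied to $(v,j)$, create $d(v)$ loose tokens of level $j+1$ at $v$.
7. *Block.* If $v\in X_{j+2}$ and $\pi_j(v)<4L$, create one loose token of level $j$ at $v$.

**Invariants.** The sets $X_i$ only grow. Indeed, suppose that Park at level $j$ releases a token of level $j'$. Then $j'<j$, since $v\notin X_j$. For $i\le j'$, the whole circuit consists of tokens of levels at least $i$, so releasing the token does not change the span of these levels. For $i>j'$, no token of level at least $i$ is released.

We always have $\varphi\le\pi_j\le4L$ and $\pi_j(s)=0$. Moreover, every edge $uv$ satisfies:

- **(I1)** If $f_j(uv)>0$, then $u\in X_j$ and $\pi_j(u)\ge\pi_j(v)+\ell(uv)$.
- **(I2)** If $f_j(uv)<\sigma\mu(uv)$ and $\pi_j(u)>\varphi(u)$, then $\pi_j(u)\le\pi_j(v)+\ell(uv)+1$.

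Both hold initially, and Push and Return preserve them. Raise preserves (I1) because Return was not applicable, and it preserves (I2) because Push was not applicable.

**Running time.** Each potential is raised at most $4L$ times. On a given edge and level, a Push and a Return must be separated by a Raise at one of the ends. So there are at most $(8L+1)\sigma\mu(e)$ such steps.

Each Park increases the sum of $(\text{level}+1)$ over the parked tokens. At most $p'N\le2\sigma N$ tokens are parked outside $s$, and at most $(J+1)\sigma N$ are parked at $s$. This bounds the number of Park steps.

Copy is applied at most once per node and level. Each Block is immediately followed by rule 1, 3, 4 or 5, and each Discard removes a token created earlier. Hence the procedure stops in polynomial time.

From now on we consider the final state. Let $F_j$ be the number of parked tokens of level $j$, including those at $s$.

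**LEMMA 3.4.** *$d(W_j)\le\rho F_j$ for every $j$.*

PROOF. Omit the index $j$. Put $y(uv)=\pi(u)-\pi(v)$ if $f(uv)=\sigma\mu(uv)$, and $y(uv)=0$ otherwise. By (I1), $y\ge0$.

The net outflow of $f$ at a node equals the number of tokens created there, minus the numbers discarded and parked there. Tokens are discarded only at nodes with $\pi=4L$, and the total number created minus the total number discarded is $F$. Using (I1) again,
$$\sigma\sum_e\mu(e)y(e)\le\sum_{uv}f(uv)\bigl(\pi(u)-\pi(v)\bigr)\le\sum_v\pi(v)\bigl(\mathrm{created}(v)-\mathrm{discarded}(v)\bigr)\le4LF.\tag{4}$$

Let $\psi=\pi-\varphi\ge0$. By (I2) and the definition of $y$, every edge $uv$ with $\psi(u)>0$ satisfies
$$\pi(u)-\pi(v)\le\ell(uv)+1+y(uv).\tag{5}$$

Call $P\in\mathcal P$ *high* if it contains a node $u$ with $\psi(u)>\Delta+\theta$. For such $P$ and $u$, let $v$ be the first later node of $P$ with $\psi(v)=0$. It exists because $\psi(s)=0$. Summing (5) from $u$ to $v$ and using (2),
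$$\pi(u)\le\varphi(v)+\tau_P(u)-\tau_P(v)+y(P)<\varphi(u)+\Delta+y(P).$$
Hence $y(P)>\theta$. The function $\varphi$ is nonincreasing along $P$, and $\psi$ cannot decrease on an edge whose tail has $\psi=0$. So (5) also gives, for a high path,
$$\sum_{uv\in P}\max\{\psi(u)-\psi(v),0\}\le L+y(P)\le\frac{2L}{\theta}\,y(P).$$

For $a\in[\Delta+\theta,\Delta+2\theta)$ let $S_a=\{v:\psi(v)>a\}$. This set contains $W$, does not contain $s$, and meets only high paths. Since $d$ is $p$-sparse, the last inequality and (4) yield
$$\theta\,d(W)\le p\int_{\Delta+\theta}^{\Delta+2\theta}\mu(\delta(S_a))\,da\le\frac{2Lp}{\theta}\sum_{P\in\mathcal P}y(P)\le\frac{8L^2p}{\theta\sigma}F=\theta\rho F.\qquad∎$$

**LEMMA 3.5.** *$F_J=0$.*

PROOF. Put $C_0=|d|$ and $C_j=d(W_{j-1})$ for $j\ge1$. Fix $j$ and let $X=X_{j+2}$.

By (3) and the independence of all parked tokens, no token of level $j$ is parked in $X$. Block creates tokens of level $j$ only inside $X$, so at most $C_j$ tokens of level $j$ were created outside $X$. The flow $f_j$ carries at most $\sigma\mu(\delta(X))$ tokens out of $X$. Using (3) once more,
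$$F_j\le C_j+\sigma\mu(\delta(X))\le C_j+\frac{\sigma}{p'}\sum_{i\ge j+2}F_i.$$

Let $Q=\max_jF_j/(2\rho)^j$. Since $2\rho\le1/2$ and $\sigma/p'=1/(32\rho^2)$, the last term is at most
$$\frac{2Q(2\rho)^{j+2}}{32\rho^2}=\frac14Q(2\rho)^j.$$
For $j\ge1$, Lemma 3.4 gives $C_j\le\rho F_{j-1}\le\frac12Q(2\rho)^j$. Therefore $Q\le\max\{\frac34Q,\ |d|+\frac14Q\}$, and so $Q\le\frac43|d|$. It follows that $F_J\le2^{-J}Q<1$. ∎

By Lemmas 3.4 and 3.5, $d(W_J)=0$. So each node $v$ with $d(v)>0$ has a smallest level $j(v)$ with $v\notin W_{j(v)}$. At that level, $d(v)$ tokens were created at $v$, either initially or by Copy. We identify the units at $v$ with these tokens.

By (I1) and the positivity of the delays, $f_j$ is acyclic. Decompose it into paths, possibly with no edges, that match the created tokens of level $j$ one-to-one with its discarded and parked tokens. Each unit follows the path of its token, and its times are the values of $\pi_j$. Property (a) follows from (I1), the choice of $j(v)$, and $\pi_j\ge\varphi$.

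The path of a unit starts with potential less than $\varphi(v)+\Delta+2\theta\le4L$, so all its nodes have $\pi_j<4L$. It therefore ends at a parked token. Distinct units end at distinct parked tokens, and the parked tokens are independent. This gives (c).

Since Block no longer applies, $\pi_j=4L$ on $X_{j+2}$. Together with (I1), this shows that units of level $j$ leave only nodes of $X_j\setminus X_{j+2}$. The sets $X_j$ are nested, so each node belongs to such a difference for at most two values of $j$. This gives (b).

This completes the proof of Lemma 3.3 and of Theorem 1.2. ∎

## 4. PROOF OF THEOREM 1.3

Let $t$ be large and let $B=\lceil4\beta t\rceil$. The nodes are $v_1,\dots,v_t$ and $v_{t+1}=s$. For $1\le i\le h\le t$ there is an edge of *index* $i$ from $v_h$ to $v_{h+1}$, with delay $1/(h-i+1)$. Node $v_i$ is the origin of $B^i$ packets, all routed on the edges of index $i$. This routing is $L$-bounded for $L=\ln t+1$. The number of packets is $k=\sum_iB^i$, so $\ln\ln k=(1+o(1))\ln t$.

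Consider a timetable of width $m$ as in the theorem. The edges of index less than $i$ carry a total load of at most $2\beta tB^{i-1}<B^i$. Hence some timely path from $v_i$ uses only edges of index at least $i$.

For $i\le h\le t$, let $a_i(h)$ be the smallest time in $T(v_h)$ at which a timely path from $v_h$ that uses only indices at least $i$ can start. It exists by the previous paragraph. Put $a_i(t+1)=0$. Then $a_i(h)$ is nondecreasing in $i$, and
$$a_i(h)-a_i(h+1)\ge\frac1{h-i+1}.$$
If $i^*\le h$ is the largest index with $a_{i^*}(h)=a_i(h)$, monotonicity strengthens this to
$$a_i(h)-a_i(h+1)\ge a_{i^*}(h)-a_{i^*}(h+1)\ge\frac1{h-i^*+1}.$$

Fix $h$. Since $a_i(h)$ takes at most $m$ values, the numbers $h-i+1\in\{1,\dots,h\}$ split into $m$ possibly empty intervals $[z_j,z_{j+1})$, one for each value. Here $1=z_1\le\dots\le z_{m+1}=h+1$. By the inequality of arithmetic and geometric means,
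$$\sum_{i\le h}\bigl(a_i(h)-a_i(h+1)\bigr)\ge\sum_{j=1}^m\frac{z_{j+1}-z_j}{z_j}\ge m\bigl((h+1)^{1/m}-1\bigr).$$

Now sum over $h=1,\dots,t$. The left side telescopes to $\sum_ia_i(i)\le t\alpha L$. The average of $\ln(h+1)$ is at least $\ln t-1$. With $u=(\ln t-1)/m$, convexity of the exponential and the inequality $e^u-1\ge ue^{u/2}$ give
$$\alpha(\ln t+1)\ge m(e^u-1)\ge(\ln t-1)e^{u/2}.$$
Thus $u\le2\ln\alpha+o(1)$, and so $m\ge(1-o(1))\ln t/(2\ln\alpha)$. ∎

## 5. REFERENCES

[1] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. Length-bounded cuts and flows. *ACM Trans. Algorithms*, 7(1), 2010.

[2] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1, 1980.

[3] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. In *FOCS*, 2024.

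[4] H. L. Bodlaender, R. B. Tan, T. C. van Dijk, and J. van Leeuwen. Integer maximum flow in wireless sensor networks with energy constraint. Technical Report UU-CS-2008-005, Utrecht University, 2008.

[5] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *STOC*, 2007.

[6] Y. Dinitz, N. Garg, and M. X. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 19:17–41, 1999.

[7] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM J. Comput.*, 36, 2007.

[8] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.*, 15, 1990.

[9] M. J. Golin, H. Khodabande, and B. Qin. Non-approximability and polylogarithmic approximations of the single-sink unsplittable and confluent dynamic flow problems. arXiv:1709.10307, 2017.

[10] B. Haeupler, D. E. Hershkowitz, and T. Saranurak. Maximum length-constrained flows and disjoint paths: Distributed, deterministic and fast. arXiv:2111.01422, 2021.

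[11] A. Itai, Y. Perl, and Y. Shiloach. The complexity of finding maximum disjoint paths with length constraints. *Networks*, 12, 1982.

[12] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8, 1941.

[13] F. T. Leighton, C.-J. Lu, S. Rao, and A. Srinivasan. New algorithmic aspects of the Local Lemma with applications to routing and partitioning. *SIAM J. Comput.*, 31, 2001.

[14] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. *J. Algorithms*, 28, 1998.

[15] Z. Nutov. Approximating maximum integral flows in wireless sensor networks via weighted-degree constrained $k$-flows. In *DIALM-POMC*, 2008.

[16] P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

[17] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming*, 62, 1993.
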